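\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\eps{\varepsilon}
\def\dif{\mathrm{d}}
\def\dis{\mathbf{d}}
\def\bm{\mathbf{m}}
\def\cD{\mathcal D}
\def\cP{\mathcal P}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\mE{\mathbb E}
\def\mP{\mathbb P}
\def\mR{\mathbb R}
\def\mX{\mathbb X}
\def\Lip{\operatorname{Lip}}
\allowdisplaybreaks

\begin{document}

\title{Lipschitz Selections for the Stochastic Monge-Kantorovich Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal transference plans can be selected measurably in their marginals. We determine, on the cube $[0,1]^d$ and for every cost $|x-y|^p$, whether nearly optimal plans can be selected in a Lipschitz way, marginals and plans being measured in the Wasserstein distance $W_p$. If $d=1$ or $p<1$, then for each $\eps>0$ some Lipschitz selection is optimal within the factor $1+\eps$. In all other cases no Lipschitz selection of couplings can even return the identity coupling for equal marginals. The main case is $p=1$, $d\geq2$. Here the obstruction persists for smooth densities near Lebesgue measure. Among Borel selections returning the identity coupling, the best modulus of continuity is $\delta\log(1/\delta)$ up to a factor $\log\log(1/\delta)$, and those that are optimal within a constant factor have modulus at least $c\,\delta\log(1/\delta)$ for small $\delta$. We deduce consequences for probability kernels and Markovian couplings.
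\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $(\mX,\dis)$ be a compact metric space, $\cP(\mX)$ its set of Borel probability measures, and $\Pi(\mu,\nu)$ the set of transference plans between $\mu,\nu\in\cP(\mX)$. For $p>0$ put
$$
C_p(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int\dis(x,y)^p\,\pi(\dif x,\dif y),
\qquad W_p:=C_p^{\min\{1,1/p\}}.
$$
Then $W_p$ is a metric. We give $\mX\times\mX$ the metric $\dis(x,x')+\dis(y,y')$, so that $W_p$ also measures the distance between two plans.

In the stochastic Monge-Kantorovich problem the marginals are probability kernels $\mu_\omega,\nu_\omega$, and the plan must be a kernel too. X.~Zhang \cite{Zh} solved it by composing the data with a measurable selection of optimal plans. His work extends that of S.~Zhang \cite{ZhS} and was written with Markov processes in mind. In that application $\omega$ is the present state of two copies of a chain, and the plan is the transition kernel of the coupled chain. One would like this kernel to be as regular as the original one, so one needs to know how regular the selection can be.

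\begin{definition}
A \emph{coupling rule} is a Borel map $(\mu,\nu)\mapsto\pi(\mu,\nu)\in\Pi(\mu,\nu)$ on $\cP(\mX)^2$. It is \emph{$A$-optimal} if $\int\dis^p\,\dif\pi(\mu,\nu)\leq A\,C_p(\mu,\nu)$ for all $\mu,\nu$. It is \emph{coalescent} if $\pi(\mu,\mu)$ is always concentrated on the diagonal. Its \emph{modulus} is
$$
w_\pi(\delta):=\sup\big\{W_p(\pi(\mu,\nu),\pi(\mu',\nu')):\ W_p(\mu,\mu')+W_p(\nu,\nu')\leq\delta\big\},
$$
and it is \emph{Lipschitz} if $w_\pi(\delta)\leq L\delta$ for some $L$ and all $\delta$.
\end{definition}

Every $A$-optimal rule is coalescent, however large $A$ is. The product rule $\mu\otimes\nu$ is Lipschitz but is not coalescent.

Measurable selection is by now well understood; see \cite{BM,To}. Bogachev and Popova \cite{BP} proved that the set $\Pi(\mu,\nu)$ is $1$-Lipschitz in its marginals for the Hausdorff distance. They also showed that plans with a fixed additive error can be selected continuously in a parameter, while optimal plans in general cannot. For regularized problems there are quantitative stability estimates \cite{EN,GN}, with constants depending on the regularization. Particular selections are known to be unstable: optimal plans for the quadratic cost are not Lipschitz \cite[Proposition 1.5]{Fo}, and the ray-monotone selection for the distance cost is unstable \cite{Gw}. These results do not decide whether some other rule could be both Lipschitz and optimal within a constant factor. On cubes the answer is as follows.

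\begin{theorem}\label{Main1}
Let $\mX=[0,1]^d$ and $0<p<\infty$. The following are equivalent:

(a) there is a Lipschitz coalescent coupling rule;

(b) for every $\eps>0$ there is a Lipschitz $(1+\eps)$-optimal coupling rule;

(c) $d=1$ or $p<1$.
\end{theorem}

For $p>1$ and $d\geq2$, a rotating pair of atoms disproves (a). The substance of the theorem lies in the construction for $p<1$ and, above all, in the failure of (a) for $p=1$. This failure is not caused by singular measures, and it occurs with one marginal held fixed.

\begin{theorem}\label{Main2}
Let $d\geq2$ and let $\lambda$ be Lebesgue measure on $\mX=[0,1]^d$. Let $\mathscr U$ be any neighbourhood of $\lambda$, for the $C^\infty$ topology, among probability measures with smooth density. Let $\mu\in\cP(\mX)$, and let $T:\mX\to\mX$ be a Lipschitz map with $T_\#\mu=\lambda$. Then there is no $W_1$-Lipschitz map
$$
\mathscr U\ni\nu\longmapsto\pi_\nu\in\Pi(\mu,\nu)\qquad\mbox{with}\quad\pi_\lambda=(\mathrm{id},T)_\#\mu .
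$$
\end{theorem}

\begin{remark}
Naor and Schechtman \cite{NS}, building on Kislyakov \cite{Ki}, proved that $(\cP([0,1]^2),W_1)$ has no bi-Lipschitz embedding in $L^1$. This forbids a global selection of transport \emph{maps} that is Lipschitz for the norm of $L^1(\lambda)$. The $W_1$ distance between plans is weaker, and the product rule shows that it does admit Lipschitz selections. More generally, if $\pi_0\in\Pi(\mu,\lambda)$ and $\pi_0\geq c\,\mu\otimes\lambda$ with $c>0$, then $\pi_0+\mu\otimes(\nu-\lambda)$ is a Lipschitz selection through $\pi_0$ for $\nu\geq(1-c)\lambda$. So a proof of Theorem \ref{Main2} has to use the positivity of the plans together with the form of $\pi_\lambda$.
\end{remark}

The loss at $p=1$ is logarithmic.

\begin{theorem}\label{Main3}
Let $\mX=[0,1]^d$, $d\geq2$ and $p=1$. There is an absolute constant $c>0$ with the following properties.

(i) Every coalescent rule satisfies, for all sufficiently small $\delta$,
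$$
w_\pi(\delta)\geq c\,\delta\,\frac{\log(1/\delta)}{\log\log(1/\delta)}.
$$

(ii) Every $A$-optimal rule satisfies $w_\pi(\delta)\geq c\,\delta\log(1/\delta)$ for all $\delta\leq\delta_0(A)$.
\end{theorem}

Part (i) bounds, in particular, the $W_1$ modulus of every Borel selection of optimal plans for any continuous nonnegative cost that vanishes exactly on the diagonal.

The positive results hold beyond cubes. A metric space is \emph{$\kappa$-doubling} if each ball is covered by $\kappa$ balls of half its radius.

\begin{theorem}\label{Main4}
Let $\mX$ be compact and $\kappa$-doubling, with diameter at most $1$.

(i) For $0<p<1$ and $\eps>0$ there is a $(1+\eps)$-optimal rule that is Lipschitz, with a constant depending only on $p,\eps,\kappa$.

(ii) For $p=1$ there is a coalescent rule with $w_\pi(\delta)\leq C_\kappa\,\delta\log(1/\delta)$ for $\delta\leq1/2$.
\end{theorem}

\begin{remark}
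By Theorem \ref{Main4}(ii), the bound in Theorem \ref{Main3}(i) is sharp up to the iterated logarithm. We do not know whether that factor can be removed. We also do not construct an $A$-optimal rule attaining the bound in Theorem \ref{Main3}(ii).
\end{remark}

For the lower bounds we average the derivative of the rule, in the spirit of Lindenstrauss \cite{Li}. We then compute a trace in two ways, which reflects the classical unboundedness of the Leray projection on $L^1$. The difficulty is that mass travelling a long way can absorb a perturbation at little cost in $W_1$. We therefore average over marginals that oscillate randomly at every place and scale. A cheap plan has too little long-range mass to follow these oscillations. The upper bounds use random hierarchical partitions, as in \cite{CKR,Ch,IT}, with an exact finite transport problem in each cell, an idea used for computing the cost in \cite{In}. For concave costs, simultaneous couplings that are optimal within a constant factor were constructed in \cite{LA}.

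Section 2 contains the test functions and two auxiliary lemmas, and Section 3 the proofs. Section 4 returns to probability kernels and Markov chains.

\section{Preliminaries}

Fix an integer $N\geq15$ and put $n=2^N$ and $S=[0,n]^2$. Let $u_1,u_2$ be the coordinate vectors and $V=S\cap(\mathbb Z+\frac12)^2$. Let $E$ be the set of edges $e=(a,a+u_i)$ with both ends in $V$, so that $|E|\leq2n^2$. We write $z_e$ for the midpoint of $e$, and $\partial e:=\delta_{a+u_i}-\delta_a$. The vectors $\partial e$ span the space $H$ of functions $m:V\to\mR$ with sum zero, which we equip with the norm
$$
\|m\|:=\min\Big\{\sum_e|J_e|:\ m=\sum_eJ_e\,\partial e\Big\}.
$$
Fix a probability measure $\rho$ on $[-\frac12,\frac12]^2$, and put $m^\rho:=\sum_am(a)\rho(\cdot-a)$. If a continuous function $g$ changes by at most $\ell$ under unit steps parallel to the axes, then
\begin{equation}\label{KR}
\Big|\int g\,\dif m^\rho\Big|\leq\ell\,\|m\|.
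\end{equation}
In particular, $W_1(\mu+m^\rho,\mu+m'^\rho)\leq\|m-m'\|$ when both are probability measures.

Let $\cQ$ be the family of dyadic squares in $S$ with side $R\in\{16,32,\dots,n\}$. There are $k:=N-3$ sizes. Put $\theta(t):=\min\{1,(2-t)_+\}$. For $Q\in\cQ$ with side $R$ and centre $q$, define
\begin{gather*}
\chi_Q(z):=\big(1-8|z-q|_\infty/R\big)_+,\\
g_Q(z):=(z_1-q_1)\,\theta\big(4|z-q|_\infty/R\big),\qquad
\psi_Q(z):=(z_2-q_2)\,\theta\big(4|z-q|_\infty/R\big).
\end{gather*}
The functions $g_Q,\psi_Q$ vanish outside the interior of $Q$, are bounded by $R/2$, and are $3$-Lipschitz for $|\cdot|_\infty$. They are affine on $\{|z-q|_\infty\leq R/4\}$. Taking $\psi_Q$ as a stream function, set
$$
U_Q(e):=\begin{cases}
\psi_Q(z_e+\frac12u_2)-\psi_Q(z_e-\frac12u_2),&e\mbox{ horizontal},\\[2pt]
\psi_Q(z_e-\frac12u_1)-\psi_Q(z_e+\frac12u_1),&e\mbox{ vertical},
\end{cases}
$$
and
$$
v_Q:=\sum_e\chi_Q(z_e)U_Q(e)\,\partial e,\qquad \sigma_Q:=\sum_{e\ \mathrm{horizontal}}\chi_Q(z_e).
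$$

\begin{lemma}\label{Le1}
(i) We have $\sum_eU_Q(e)\,\partial e=0$ and $|U_Q|\leq3$. Moreover, $U_Q(e)=0$ unless $z_e$ is interior to $Q$.

(ii) If $\chi_Q(z_e)\neq0$, then $U_Q(e)$ is $1$ for horizontal $e$ and $0$ for vertical $e$. Moreover,
$$
\|v_Q\|\leq\sigma_Q=\int g_Q\,\dif v_Q^\rho,\qquad\sum_{Q\in\cQ}\sigma_Q\geq\frac{kn^2}{128}.
$$
\end{lemma}

\begin{proof}
(i) The coefficient of $\delta_a$ in the sum is the total increment of $\psi_Q$ around the unit square centred at $a$, hence zero. Edges missing at the boundary cause no change, because $\psi_Q=0$ on $\partial S$. The value $U_Q(e)$ is an increment of $\psi_Q$ along a unit segment of the lattice $\mathbb Z^2$ with midpoint $z_e$. This gives the other two assertions.

(ii) If $\chi_Q(z_e)\neq0$, all points within $|\cdot|_\infty$-distance $1$ of $z_e$ lie in the region where $g_Q=z_1-q_1$ and $\psi_Q=z_2-q_2$. This gives the values of $U_Q(e)$ and the first formula. At least $(R/8)^2$ horizontal edges satisfy $|z_e-q|_\infty\leq R/16$, and $\chi_Q(z_e)\geq1/2$ on them. Thus $\sigma_Q\geq R^2/128$, and we sum over $Q$.
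\end{proof}

The existence of the circulations $U_Q$ is where the second dimension enters. For $B\geq2$, define on $S\times S$
\begin{align*}
G_Q(x,y)&:=\theta\big(|x-y|_\infty/(BR)\big)\,\big(g_Q(y)-g_Q(x)\big),\\
H_Q(x,y)&:=\theta\big(|x-y|_\infty/R\big)\,\chi_Q(x)\,(y_1-x_1),\\
F_e&:=\sum_{Q\in\cQ}U_Q(e)\big(\chi_Q(z_e)G_Q-H_Q\big).
\end{align*}
Although $F_e$ involves all $k$ scales, its Lipschitz constant does not grow with $k$.

\begin{lemma}\label{Le2}
There is an absolute constant $C$ such that $\Lip(F_e)\leq C\log B$ for all $e\in E$.
\end{lemma}

\begin{proof}
Since $S\times S$ is convex, it suffices to bound $\nabla F_e$ at a point $(x,y)$ where all summands are differentiable. For each $R$, at most one square $Q$ of side $R$ has $U_Q(e)\neq0$, and it contains $z_e$. Call the corresponding summand $K_R$. We have $|g_Q(y)-g_Q(x)|\leq R$, and $|y_1-x_1|\leq2R$ on the support of $H_Q$. The product rule for derivatives therefore gives $|\nabla K_R|\leq C$. Put
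$$
s:=\max\{|x-z_e|_\infty,|y-z_e|_\infty\}.
$$

If $(x,y)$ is in the support of $K_R$, then one of $x,y$ is in $Q$ and $|x-y|_\infty\leq2BR$. Hence $s\leq3BR$, and the scales $R<s/(3B)$ contribute nothing.

Now let $R>16s$. If $|z_e-q|_\infty\geq3R/16$, then $\chi_Q$ vanishes at $z_e$ and near $x$, so $K_R$ vanishes near $(x,y)$. Otherwise $|x-q|_\infty<R/4$ and $|y-q|_\infty<R/4$. Since $|x-y|_\infty<R$, near $(x,y)$ we then have
$$
K_R(x,y)=U_Q(e)\,(y_1-x_1)\big(\chi_Q(z_e)-\chi_Q(x)\big).
$$
Thus $|\nabla K_R(x,y)|\leq Cs/R$, and the sum over dyadic $R>16s$ is bounded.

Only $O(\log B)$ dyadic scales lie in $[s/(3B),16s]$, which finishes the proof.
\end{proof}

The next lemma is a case of the classical Lipschitz dependence of linear programs on their right-hand sides (cf. \cite{WW}).

\begin{lemma}\label{Le3}
Let $K$ be a finite metric space with a fixed ordering. For $a\in\mR^K$ with sum zero, let $\gamma(a)$ be the lexicographically smallest optimal plan from $a^+$ to $a^-$ for the distance cost.

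(i) The cost of $\gamma(a)$ is at most that of any nonnegative matrix whose row sums minus column sums equal $a$.

(ii) $\|\gamma(a)-\gamma(a')\|_1\leq|K|\,\|a-a'\|_1$.
\end{lemma}

\begin{proof}
Part (i) follows from Kantorovich-Rubinstein duality \cite{Vi}. For (ii), regard $\gamma(a)-\gamma(a')$ as a flow on the bipartite graph of rows and columns, each edge being oriented by its sign. Suppose that the flow contains a directed cycle, with signed indicator $\zeta$. For small $t>0$, the matrices $\gamma(a)-t\zeta$ and $\gamma(a')+t\zeta$ are admissible for $a$ and $a'$ respectively. Order matrices first by cost and then lexicographically. In this order $\zeta$ is positive or negative, so one of the two changes is an improvement, a contradiction. The flow is thus a sum of paths, each with fewer than $2|K|$ edges, of total weight $\frac12\|a-a'\|_1$.
\end{proof}

Let $\mX$ be as in Theorem \ref{Main4}, let $0<p\leq1$, and let $b\geq2$. Take $\tau$ uniform on $[0,1)$ and put $R_i:=b^{\tau-i}$ for $i\geq-1$.

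\begin{lemma}\label{Le4}
There are random nested finite Borel partitions $\cD_{-1}=\{\mX\},\cD_0,\cD_1,\dots$ of $\mX$, whose cells $P$ have centres $c_P\in\mX$, with the following properties.

(i) If $x\in P\in\cD_i$, then $\dis(x,c_P)\leq R_i/2$. The children of a cell have distinct centres, and their number is bounded in terms of $\kappa$ and $b$.

(ii) Let $Z(x,y)$ be the sum of $R_i^p$ over those $i\geq0$ for which $\cD_i$ separates $x$ from $y$. Then
\begin{equation}\label{Sep}
\mE Z(x,y)\leq\frac1{\log b}\int_0^bt^{p-1}\min\Big\{1,\frac{K_0\,\dis(x,y)}t\Big\}\,\dif t,
\end{equation}
where $K_0$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
For each $j\in\mathbb Z$ fix an ordered maximal $2^j$-separated set. At level $i\geq0$ use the set with $R_i/8<2^j\leq R_i/4$. Given $\tau$, choose $r_i$ uniformly in $[R_i/4,R_i/2]$, and assign each $x$ to the first point of this set within distance $r_i$. Let $\cD_i$ be generated by the assignments at levels $0,\dots,i$, and let $c_P$ be the point assigned at level $i$. The doubling property gives (i).

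If $x,y$ are assigned differently at level $i$, then $r_i$ lies between $\dis(x,z)$ and $\dis(y,z)$ for some point $z$ of the set within $R_i/2$ of $x$ or $y$. The number of such $z$ is bounded in terms of $\kappa$. So this event has conditional probability at most $C_\kappa\dis(x,y)/R_i$. Summing over levels $0,\dots,i$ shows that $\cD_i$ separates $x,y$ with conditional probability at most $2C_\kappa\dis(x,y)/R_i$. Finally,
$$
\mE\sum_{i\geq0}f(R_i)=\frac1{\log b}\int_0^bf(t)\,\frac{\dif t}t
$$
for every Borel $f\geq0$.
\end{proof}

\section{Proofs of Main Theorems}

Both lower bounds for $p=1$ come from the following estimate, stated in the notation of Section 2.

\begin{proposition}\label{Key}
Let $\mu\in\cP(S)$, $r>0$ and $0<h\leq rn^{-5}$. Let $m\mapsto\pi_m\in\Pi(\mu,\mu+m^\rho)$ be a Borel map on $\{m\in H:\|m\|\leq r\}$. Suppose that
\begin{gather}
\int|x-y|\,\dif\pi_m\leq Ar\quad\mbox{for all }m,\label{H1}\\
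W_1(\pi_m,\pi_{m'})\leq\Lambda h\quad\mbox{whenever }\|m-m'\|\leq h.\label{H2}
\end{gather}
Then, with an absolute constant $c>0$,
$$
\Lambda\geq\frac{cN}{\log(2+A/\sqrt N)}.
$$
\end{proposition}

\begin{proof}
Cutting the segment from $0$ to $m$ into $\lceil r/h\rceil$ equal pieces, we get from (\ref{H2}) alone that
\begin{equation}\label{Chain}
W_1(\pi_m,\pi_0)\leq2\Lambda r.
\end{equation}

{\bf (Step 1): Averaging.} Put $M:=64n^2\sqrt k$. The radial retraction $\cR(m):=m\min\{1,M/\|m\|\}$ is $2$-Lipschitz on $H$. For $m\in H$ define the positive measure
$$
\Phi(m):=\frac Mr\,\pi_{(r/M)\cR(m)}.
$$
Its second marginal minus its first is $\cR(m)^\rho$, and
\begin{equation}\label{Cost}
\int|x-y|\,\dif\Phi(m)\leq AM.
\end{equation}
Let $(\xi_Q)_{Q\in\cQ}$ have density $\frac12e^{-|t|}$, let $(\zeta_e)_{e\in E}$ be standard Gaussian, and let all these variables be independent. Set
$$
\bm:=\sum_Q\xi_Qv_Q+\sum_e\zeta_e\,\partial e.
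$$
On expanding $v_Q$, the coefficient of each $\partial e$ is centred and has variance at most $2k+1$, by Lemma \ref{Le1}. Hence $\mE\|\bm\|\leq2n^2\sqrt{3k}$, and
\begin{equation}\label{Tail}
\mP(\|\bm\|\geq M)\leq1/18.
\end{equation}
For continuous $F$ on $S\times S$ and $v\in H$, define
$$
\cT(F,v):=\frac{\dif}{\dif s}\Big|_{s=0}\mE\int F\,\dif\Phi(\bm+sv).
$$
The Gaussian part of $\bm$ is nondegenerate on $H$, and $m\mapsto\int F\,\dif\Phi(m)$ is bounded and Borel. So $v\mapsto\mE\int F\,\dif\Phi(\bm+v)$ is smooth. It follows that $\cT$ is well defined and bilinear.

{\bf (Step 2): Three estimates.} We first claim that
\begin{equation}\label{E1}
|\cT(F,\partial e)|\leq4\Lambda\Lip(F).
\end{equation}
Assume $\Lip(F)\leq1$, and put
$$
Y(m):=\int F\,\dif\big(\Phi(m)-\Phi(0)\big),\qquad f(s):=\mE Y(\bm+s\,\partial e).
$$
By (\ref{Chain}), $|Y|\leq2\Lambda M$. Differentiating the density of $\zeta_e$ gives
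$$
|f''(s)|=\big|\mE[(\zeta_e^2-1)Y(\bm+s\,\partial e)]\big|\leq4\Lambda M.
$$
Let $t:=hM/(2r)$. Since $\cR$ is $2$-Lipschitz, (\ref{H2}) gives $|f(t)-f(0)|\leq2\Lambda t$. Moreover $Mt\leq2048k/n\leq1$, because $N\geq15$. Taylor's formula now yields $|f'(0)|\leq2\Lambda+2\Lambda Mt\leq4\Lambda$.

Next let $\Gamma_Q(x,y):=g_Q(y)-g_Q(x)$. The marginal constraint says that
$$
\int\Gamma_Q\,\dif\Phi(m)=\int g_Q\,\dif\cR(m)^\rho .
$$
If $\|m\|<M$, the difference quotients of this function in the direction $v_Q$ equal $\sigma_Q$ for small increments, by Lemma \ref{Le1}. By (\ref{KR}), they are always bounded in absolute value by $6\sigma_Q$. Together with (\ref{Tail}), this gives
\begin{equation}\label{E2}
\cT(\Gamma_Q,v_Q)\geq\sigma_Q/2.
\end{equation}

Lastly, differentiating the density of $\xi_Q$ gives $\cT(F,v_Q)=\mE[\operatorname{sgn}(\xi_Q)\int F\,\dif\Phi(\bm)]$. Since $\Phi(\bm)$ is positive,
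\begin{equation}\label{E3}
|\cT(F,v_Q)|\leq\mE\int|F|\,\dif\Phi(\bm).
\end{equation}

{\bf (Step 3): Removing long-range mass.} The function $\Gamma_Q-G_Q$ vanishes unless $|x-y|>BR$. The sum of $|\Gamma_Q-G_Q|$ over the squares of side $R$ is at most $R$, because their interiors are disjoint. Summing over dyadic $R$, we get
$$
\sum_{Q\in\cQ}|\Gamma_Q-G_Q|(x,y)\leq\frac{2|x-y|}B.
$$
Choose $B:=2+2^{16}A/\sqrt k$. By (\ref{E2}), (\ref{E3}), (\ref{Cost}) and Lemma \ref{Le1}(ii),
\begin{equation}\label{Low}
\sum_Q\cT(G_Q,v_Q)\geq\frac{kn^2}{256}-\frac{2AM}B\geq\frac{kn^2}{512}.
\end{equation}

{\bf (Step 4): The trace.} By bilinearity and Lemma \ref{Le1}(i),
$$
\sum_e\cT(F_e,\partial e)
=\sum_Q\cT(G_Q,v_Q)-\sum_Q\cT\Big(H_Q,\sum_eU_Q(e)\,\partial e\Big)
=\sum_Q\cT(G_Q,v_Q).
$$
By (\ref{E1}) and Lemma \ref{Le2}, the left side is at most $Cn^2\Lambda\log B$. Comparison with (\ref{Low}) gives $\Lambda\log B\geq ck$, which is the assertion.
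\end{proof}

\begin{proof}[Proof of Theorem \ref{Main2}]
Suppose that such a map exists. Pushing the plans forward by $(x,y)\mapsto(T(x),y)$, we may assume that $\mu=\lambda$ and that $\pi_\lambda$ is concentrated on the diagonal. Restricting to densities that depend on the first two coordinates, and projecting the plans, we may assume $d=2$. Let $L$ be the resulting Lipschitz constant. It is unchanged when the square is dilated to $S$.

Let $\mu$ now denote normalized Lebesgue measure on $S$, and let $\rho$ have a smooth density compactly supported in $(-\frac12,\frac12)^2$. Since $H$ is finite-dimensional, for small $r$ all the measures $\mu+m^\rho$ with $\|m\|\leq r$ lie in the dilated neighbourhood. The corresponding plans satisfy (\ref{H2}) with $\Lambda=L$. The function $|x-y|$ is $1$-Lipschitz and vanishes on the diagonal, so (\ref{H1}) holds with $A=L$. Proposition \ref{Key} gives $L\log(2+L)\geq cN$ for every $N\geq15$, which is impossible.
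\end{proof}

\begin{proof}[Proof of Theorem \ref{Main3}]
By restricting to measures on a two-dimensional face, we may take $d=2$. For small $\delta$, let $n=2^N$ be the largest power of two with $n^8\leq1/\delta$, and dilate the square to $S$. Let $\mu$ be normalized Lebesgue measure on $S$, let $\rho$ be uniform on $[-\frac12,\frac12]^2$, and put $r=n^{-2}$ and $h=n\delta$. Then $h\leq rn^{-5}$. Since $|m(a)|\leq\|m\|$, the measure $\mu+m^\rho$ is nonnegative when $\|m\|\leq r$. The plans $\pi_m:=\pi(\mu,\mu+m^\rho)$ satisfy (\ref{H2}) with $\Lambda=w_\pi(\delta)/\delta$.

If the rule is coalescent, (\ref{Chain}) gives (\ref{H1}) with $2\Lambda$ in place of $A$. Hence $\Lambda\log(2+2\Lambda)\geq cN$, and so $\Lambda\geq c'N/\log N$. If the rule is $A$-optimal, (\ref{H1}) holds with this $A$, and $\Lambda\geq cN/\log3$ once $N\geq A^2$. As $N$ is comparable to $\log(1/\delta)$, both parts follow.
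\end{proof}

\begin{proof}[Proof of Theorem \ref{Main4}]
It suffices to construct the rule and prove the estimates for finitely supported measures. The rule is then uniformly continuous and extends to $\cP(\mX)^2$, and all asserted properties pass to the limit.

{\bf (Step 1): Construction.} Fix a realization of the partitions in Lemma \ref{Le4}, and write $m=\mu-\nu$. For $Q\in\cD_{i-1}$, let $K_Q$ consist of the children of $Q$, ordered by their centres, followed by an extra point $*$. Give children $P,P'$ the distance $\dis(c_P,c_{P'})^p$, and put $*$ at distance $R_{i-1}^p$ from every child. This is a metric, since $\dis(c_P,c_{P'})\leq2R_{i-1}$. Let $\gamma_Q$ be the plan of Lemma \ref{Le3} for the vector
$$
a_P=m(P),\qquad a_*=-m(Q).
$$
Define probability vectors on the children of $Q$ by
$$
s_Q(P):=\frac{\gamma_Q(P,*)}{m(Q)^+},\qquad t_Q(P):=\frac{\gamma_Q(*,P)}{m(Q)^-},
$$
choosing them arbitrarily if the denominator vanishes. Start with $\pi_{-1}(\mX,\mX)=1$. For $P,P'\in\cD_i$ with parents $Q,Q'$, set
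$$
\pi_i(P,P'):=\begin{cases}
\min\{\mu(P),\nu(P)\},&P=P',\\
\gamma_Q(P,P'),&P\neq P',\ Q=Q',\\
\pi_{i-1}(Q,Q')\,s_Q(P)\,t_{Q'}(P'),&Q\neq Q'.
\end{cases}
$$
By induction, the off-diagonal entries of $\pi_i$ have row sums $m(P)^+$ and column sums $m(P)^-$. So $\pi_i$ has marginals $(\mu(P))_P$ and $(\nu(P))_P$. Summing over children recovers $\pi_{i-1}$. This is clear off the diagonal, and on the diagonal it then follows from the marginals.

For large $i$, each cell contains at most one atom of $\mu+\nu$. Hence there is a unique $\hat\pi\in\Pi(\mu,\nu)$ with $\hat\pi(P\times P')=\pi_i(P,P')$ at every level. The distance to $*$ does not affect $\gamma_Q$, since the mass at $*$ is prescribed. Thus $\hat\pi$ is determined by the separated sets used and the centres assigned to the atoms, and it is a measurable function of the randomness. Define $\pi(\mu,\nu):=\mE\hat\pi$. This rule is coalescent.

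{\bf (Step 2): Stability.} Mark with a tilde the objects built from another pair $(\tilde\mu,\tilde\nu)$ and the same partitions. In this step, constants depend only on $p,b,\kappa$. Put
$$
\Delta_i:=\sum_{P\in\cD_i}\big(|\mu(P)-\tilde\mu(P)|+|\nu(P)-\tilde\nu(P)|\big),
$$
and let $O_i$ be the $\ell^1$ norm of the off-diagonal part of $\pi_i-\tilde\pi_i$. For numbers $\alpha,\tilde\alpha\geq0$ and probability vectors $s,\tilde s,t,\tilde t$, we have
\begin{gather*}
\|\alpha\, s\otimes t-\tilde\alpha\,\tilde s\otimes\tilde t\|_1
\leq|\alpha-\tilde\alpha|+(\alpha\wedge\tilde\alpha)\big(\|s-\tilde s\|_1+\|t-\tilde t\|_1\big),\\
(\alpha\wedge\tilde\alpha)\|s-\tilde s\|_1\leq2\|\alpha s-\tilde\alpha\tilde s\|_1.
\end{gather*}
Apply the first inequality to each pair of distinct parents and sum. The coefficient of $\|s_Q-\tilde s_Q\|_1$ is at most $m(Q)^+\wedge\tilde m(Q)^+$, and similarly for $t_Q$. The second inequality and Lemma \ref{Le3}(ii) then give
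$$
O_i\leq O_{i-1}+2\sum_{Q\in\cD_{i-1}}\|\gamma_Q-\tilde\gamma_Q\|_1\leq O_{i-1}+C\Delta_i .
$$
The diagonal parts differ by at most $\Delta_i$. Hence $\|\pi_i-\tilde\pi_i\|_1\leq C\sum_{j=0}^i\Delta_j$.

Let $F$ be $1$-Lipschitz for the $p$-th power of the metric on $\mX\times\mX$. Let $F_i$ equal $F(c_P,c_{P'})$ on $P\times P'$ for $P,P'\in\cD_i$. Then $F_{-1}$ is constant, $|F_i-F_{i-1}|\leq CR_i^p$, and $F_i\to F$ uniformly. Telescoping and using duality, we obtain
$$
W_p\big(\pi(\mu,\nu),\pi(\tilde\mu,\tilde\nu)\big)
\leq C\,\mE\sum_{i\geq0}R_i^p\sum_{j=0}^i\Delta_j\leq C\,\mE\sum_{j\geq0}R_j^p\Delta_j .
$$
Let $\eta$ be the sum of optimal plans for $(\mu,\tilde\mu)$ and $(\nu,\tilde\nu)$. Then $\Delta_j$ is at most twice the $\eta$-mass of the pairs separated by $\cD_j$. Consequently,
\begin{equation}\label{Stab}
W_p\big(\pi(\mu,\nu),\pi(\tilde\mu,\tilde\nu)\big)\leq C\int\mE Z\,\dif\eta .
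\end{equation}

If $p=1$, take $b=2$. The right side of (\ref{Sep}) is increasing and concave in $\dis(x,y)$, and is at most $C\delta\log(1/\delta)$ at $\dis(x,y)=\delta\leq1/2$. Jensen's inequality proves (ii). If $p<1$, then (\ref{Sep}) gives
\begin{equation}\label{Snow}
\mE Z(x,y)\leq\frac{K_0^p}{p(1-p)\log b}\,\dis(x,y)^p,
\end{equation}
so (\ref{Stab}) shows that the rule is Lipschitz.

{\bf (Step 3): Cost for $p<1$.} Let $\sigma$ be optimal for $(\mu,\nu)$. If $x,y$ are first separated at level $i$, into cells $P,P'$, then $\dis(x,y)^p$ and $\dis(c_P,c_{P'})^p$ differ by at most $R_i^p$. Therefore
$$
\int\dis^p\,\dif\hat\pi\leq\sum_Q\operatorname{cost}(\gamma_Q)+\sum_{i\geq0}R_i^p\sum_{P\in\cD_i}m(P)^+ .
$$
The last term is at most $\int Z\,\dif\sigma$.

To bound $\operatorname{cost}(\gamma_Q)$, map each point of $Q$ to the child containing it and all other points to $*$. Apply Lemma \ref{Le3}(i) to the image of $\sigma$. A pair first separated at level $i$ contributes at most $\dis(x,y)^p+R_i^p$ for its smallest common cell. It contributes $R_j^p$ for each of its two cells at every level $j\geq i$, and nothing for other cells. Altogether,
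$$
\int\dis^p\,\dif\hat\pi\leq\int(\dis^p+4Z)\,\dif\sigma .
$$
Take expectations and use (\ref{Snow}). Since $K_0$ does not depend on $b$, the rule is $(1+\eps)$-optimal for large $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main1}]
(b)$\Rightarrow$(a) is immediate.

(c)$\Rightarrow$(b): For $p<1$, rescale the cube and use Theorem \ref{Main4}(i). For $d=1$ and $p\geq1$, the quantile coupling is optimal. It is $1$-Lipschitz, as one sees by evaluating the four quantile functions at the same uniform variable.

(a)$\Rightarrow$(c): Let $d\geq2$. Theorem \ref{Main2} excludes $p=1$. For $p>1$, place the origin at the centre of the cube, and put
$$
z_t:=\tfrac14(\cos t,\sin t,0,\dots,0),\qquad\mu_t:=\tfrac12(\delta_{z_t}+\delta_{-z_t}).
$$
The plan $\pi(\mu_t,\mu_0)$ gives some mass $a(t)/2$ to each of $\pm(z_t,z_0)$, and $(1-a(t))/2$ to each of $\pm(z_t,-z_0)$. For $|t-s|\leq1$, atoms with different sign labels are at distance at least $1/4$. Hence
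$$
W_p\big(\pi(\mu_t,\mu_0),\pi(\mu_s,\mu_0)\big)^p\geq4^{-p}|a(t)-a(s)|.
$$
A Lipschitz rule thus has $|a(t)-a(s)|\leq C|t-s|^p$, so $a$ is constant. But coalescence forces $a=1$ at $t=0$ and $a=0$ after a half turn.
\end{proof}

\begin{remark}
A rule restricts to the measures carried by any closed subset. So no compact metric space containing a bi-Lipschitz copy of a square has a $W_1$-Lipschitz coalescent rule. This covers all compact Riemannian manifolds of dimension at least two.
\end{remark}

\section{Lipschitz Couplings of Probability Kernels}

Let $(\Omega,\mathscr F,\mP)$ be a probability space and $0<p\leq1$. For probability kernels $\mu,\nu$ from $\Omega$ to $\mX$, put
$$
\cW_p(\mu,\nu):=\mE W_p(\mu_\omega,\nu_\omega).
$$
By \cite[Theorem 1.1]{Zh}, this is the minimum of $\mE\int\dis^p\,\dif\pi_\omega$ over kernels with $\pi_\omega\in\Pi(\mu_\omega,\nu_\omega)$, which are called stochastic transference plans. We use the same distance between such plans.

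\begin{theorem}
Let $\mX=[0,1]^d$, $0<p\leq1$ and $A>1$. One can assign to each pair of kernels a stochastic transference plan of expected cost at most $A\,\cW_p(\mu,\nu)$, in a $\cW_p$-Lipschitz way, if and only if $d=1$ or $p<1$.
\end{theorem}

\begin{proof}
If $d=1$ or $p<1$, apply a rule from Theorem \ref{Main1}(b) at each $\omega$. Conversely, apply the given assignment to constant kernels and average the plan over $\omega$. By the convexity of $W_p$, the result is a Lipschitz $A$-optimal rule. Theorem \ref{Main1} applies.
\end{proof}

Now let $P$ be a Markov kernel on $\mX$. A \emph{Markovian coupling} of $P$ is a Markov kernel $\bar P$ on $\mX\times\mX$ with $\bar P_{x,y}\in\Pi(P_x,P_y)$. If $P$ contracts $W_p$, a measurable selection produces a Markovian coupling that contracts at the same rate. The last result shows what happens when the coupling is also required to be Lipschitz.

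\begin{theorem}
Let $0<\beta<1$.

(i) Let $\mX$ be compact and doubling, let $0<p<1$, and suppose that $W_p(P_x,P_y)\leq\beta\,\dis(x,y)^p$ for all $x,y$. For each $\eps>0$ there are a Markovian coupling $\bar P$ and $L<\infty$ such that
\begin{gather*}
\int\dis^p\,\dif\bar P_{x,y}\leq(1+\eps)\beta\,\dis(x,y)^p,\\
W_p(\bar P_{x,y},\bar P_{x',y'})\leq L\big(\dis(x,x')^p+\dis(y,y')^p\big).
\end{gather*}

(ii) There are a compact metric space and a Markov kernel on it with $W_1(P_x,P_y)=\beta\,\dis(x,y)$ for all $x,y$, such that no $W_1$-Lipschitz Markovian coupling leaves the diagonal invariant. In particular, no such coupling contracts the expected distance.
\end{theorem}

\begin{proof}
(i) Take $\bar P_{x,y}:=\pi(P_x,P_y)$, with the rule of Theorem \ref{Main4}(i).

(ii) Let $\mX:=(\cP([0,1]^2),W_1)$, and define $j:[0,1]^2\to\mX$ by $j(z):=\delta_{\beta z}$. Put $P_\mu:=j_\#\mu$. Since $j$ multiplies distances by $\beta$, the stated identity holds. Any plan $\bar P_{\mu,\nu}\in\Pi(P_\mu,P_\nu)$ is carried by the image of $j\times j$, and pulls back to an element of $\Pi(\mu,\nu)$. A Lipschitz Markovian coupling preserving the diagonal would therefore give a $W_1$-Lipschitz coalescent rule on the square, contrary to Theorem \ref{Main1}.
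\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} V. I. Bogachev and I. I. Malofeev, Kantorovich problems and conditional measures depending on a parameter, arXiv:1904.03642.

\bibitem{BP} V. I. Bogachev and S. N. Popova, Optimal transportation of measures with a parameter, arXiv:2111.13014.

\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem, SIAM J. Comput. 34 (2005), 358--372.

\bibitem{Ch} M. Charikar, Similarity estimation techniques from rounding algorithms, Proc. STOC 2002, 380--388.

\bibitem{EN} S. Eckstein and M. Nutz, Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm, SIAM J. Math. Anal. 54 (2022), 5922--5948.

\bibitem{Fo} W. Ford, Quantitative stability in discrete optimal transport, arXiv:2510.17407.

\bibitem{GN} A. Gonz\'alez-Sanz and M. Nutz, Stability of quadratically regularized optimal transport, arXiv:2605.27883.

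\bibitem{Gw} M. Gwozdz, Instability of the ray-monotone selector for $W_1$-optimal transport, arXiv:2604.15474.

\bibitem{In} P. Indyk, A near linear time constant factor approximation for Euclidean bichromatic matching (cost), Proc. SODA 2007, 39--42.

\bibitem{IT} P. Indyk and N. Thaper, Fast image retrieval via embeddings, Workshop on Statistical and Computational Theories of Vision, 2003.

\bibitem{Ki} S. V. Kislyakov, Sobolev imbedding operators and the nonisomorphism of certain Banach spaces, Funct. Anal. Appl. 9 (1975), 290--294.

\bibitem{LA} C. T. Li and V. Anantharam, Pairwise multi-marginal optimal transport and embedding for earth mover's distance, arXiv:1908.01388.

\bibitem{Li} J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964), 263--287.

\bibitem{NS} A. Naor and G. Schechtman, Planar earthmover is not in $L_1$, SIAM J. Comput. 37 (2007), 804--826.

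\bibitem{To} D. Toneian, Measurable universality and selection in optimal transport, arXiv:2611.37551.

\bibitem{Vi} C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

\bibitem{WW} D. W. Walkup and R. J.-B. Wets, Lifting projections of convex polyhedra, Pacific J. Math. 28 (1969), 465--475.

\bibitem{ZhS} S. Zhang, Existence of the optimal measurable coupling and ergodicity for Markov processes, Sci. China Ser. A 42 (1999), 58--67.

\bibitem{Zh} X. Zhang, Stochastic Monge-Kantorovich problem and its duality, arXiv preprint, January 2010.

\end{thebibliography}

\end{document}
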